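# The Price of Computing a Propensity-Independent Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity-independent bounds for offline recommendation measure selection bias by the $\mathcal H\Delta\mathcal H$-divergence between the actual and the uniform missing mechanism. With $k$ ratings per user, exhaustive search estimates this divergence to accuracy $k^{-1/2}$. We ask what accuracy remains when the estimate must be computed efficiently. For rank-$d$ matrix factorization under the absolute loss, we attain $k^{-1/2}$ for $d=1$, $k^{-1/2}\log k$ for $d=2$, and $k^{-1/d}$ for $d\ge3$, both with an estimator and with a computable generalization bound. We prove matching lower bounds for polynomials of degree up to a constant times the number of users. Detecting the bias is easier than measuring it: counting four-cycles attains $k^{-\min\{1/2,\,4/(2d+1)\}}$, which is optimal in the same sense. For unrestricted rank, hardness of learning parity with noise excludes every polynomial rate.

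## 1 Introduction

Recommenders are trained on ratings that are missing-not-at-random (MNAR). Weighting by inverse propensities removes the resulting bias, but the propensities are rarely known. Saito [22] therefore treated the problem as unsupervised domain adaptation. In his bound, the cost of selection bias is the $\mathcal H\Delta\mathcal H$-divergence between the MNAR mechanism and the missing-completely-at-random (MCAR) one. The bound is propensity-independent because this divergence can be estimated from the pattern of observed entries.

The estimate, however, is a supremum over pairs of predictors. Saito replaced it with a popularity discriminator, and Saito and Nomura [23] later applied gradient ascent to a one-predictor variant. Neither procedure has an accuracy guarantee. This suggests the following question.

*How many ratings does it take to estimate the divergence efficiently?*

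Worst-case hardness does not answer this, because the pattern is random and the target is a property of its distribution. We study the mean absolute error, which satisfies the triangle inequality that Saito's bound requires. For rank $d\ge3$ and accuracy $\varepsilon$, the answer we obtain is $\varepsilon^{-d}$ ratings per user, although $\varepsilon^{-2}$ suffice for exhaustive search.

Our contributions are the following.

- We determine the sharp modulus of continuity of the divergence in the cut norm. This gives a generalization bound whose divergence term is computed by a semidefinite program, and an estimator with the same accuracy (Theorems 1 and 2).
- We prove that low-degree polynomials do no better at either task (Theorem 3). The proof constructs two missing mechanisms with identical spectra and very different divergences.
- We find the corresponding rate for testing MCAR, which is strictly faster for $d\ge2$ (Theorem 4). For unrestricted rank, we prove hardness for all polynomial-time tests under a standard cryptographic assumption (Theorem 5).

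## 2 Preliminaries

This section fixes the notation and recalls the two available ways of controlling the divergence. Throughout, $C$ denotes absolute constants and $c_d$ denotes positive constants depending only on $d$.

### 2.1 Notation and Formulation

There are $m$ users, $n$ items and a true rating matrix $R$. The observation matrix $O$ has independent entries $O_{ui}\sim\mathrm{Bernoulli}(P_{ui})$. As in [22], losses are normalized by a given number $M\le mn$ of ratings. Put
$$p=\frac{M}{mn},\qquad k=\frac{M}{\max(m,n)}\ge1,\qquad W_P=\frac Pp-\mathbf 1,\qquad W_O=\frac Op-\mathbf 1,$$
where $\mathbf 1$ is the all-ones matrix. The MCAR mechanism is $P_{\rm MCAR}=p\mathbf 1$. For $\Gamma\ge1$, let $\mathcal P_\Gamma$ be the set of propensity matrices with entries at most $\Gamma p$. Zero propensities are allowed.

We write $\langle X,Y\rangle$ for the average of the products $X_{ui}Y_{ui}$, and $|X|$ for the entrywise absolute value. The ideal and naive losses are
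$$\mathcal L_{\rm ideal}(\widehat R)=\langle\mathbf 1,|R-\widehat R|\rangle,\qquad \widehat{\mathcal L}_{\rm naive}(\widehat R)=\langle O/p,|R-\widehat R|\rangle .$$
The class $\mathcal H_d$ consists of the matrices $UV^\top$ whose factors have $d$ columns and rows of Euclidean norm at most one. The union $\mathcal H_\infty=\bigcup_d\mathcal H_d$ is the unit ball of the max-norm.

**Definition 1.** (Divergence from MCAR) Let
$$D_d(W)=\sup_{S,S'\in\mathcal H_d}\big|\langle W,|S-S'|\rangle\big|,\qquad \Delta_d(P)=D_d(W_P).$$

Thus $D_d$ is a seminorm, and $\Delta_d(P)$ is the divergence $d_{\mathcal H\Delta\mathcal H}(P,P_{\rm MCAR})$ of [22] for $\mathcal H_d$ and the absolute loss.

The singular values $\sigma_l(W)$ are divided by the square root of the number of entries, and $\|W\|_q^q=\sum_l\sigma_l(W)^q$. In particular, $\|W\|_2^2=\langle W,W\rangle$. We also use
$$\|W\|_G=\sup_{S\in\mathcal H_\infty}\langle W,S\rangle\le\sigma_1(W).$$
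This norm is the value of a semidefinite program. By Grothendieck's inequality, it is within a factor two of the cut norm $\max\langle W,fg^\top\rangle$, where $f$ and $g$ range over sign vectors [2].

### 2.2 Plug-in Estimator

The estimator in [22] is the divergence of the observed pattern. Its accuracy follows from the standard argument of [26].

**Lemma 1.** For $P\in\mathcal P_\Gamma$, both $\mathbb E\|W_O-W_P\|_G^2$ and $\mathbb E D_\infty(W_O-W_P)^2$ are at most $C\Gamma/k$.

Hence $D_d(W_O)$ estimates $\Delta_d(P)$ to accuracy $C\sqrt{\Gamma/k}$ at every rank. Computing it by exhaustive search takes time exponential in the number of users.

### 2.3 Semidefinite Bound for the Squared Loss

If $S,S'\in\mathcal H_\infty$, then $(S-S')/2\in\mathcal H_\infty$. By tensoring the factors, its entrywise square also lies in $\mathcal H_\infty$. The squared-loss divergence is therefore at most $4\|W\|_G$, a fact that underlies deterministic matrix completion [8, 12]. We will see that no linear bound holds for the absolute loss once $d\ge2$.

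## 3 Proposed Method

We first bound the divergence by a function of $\|\cdot\|_G$, and then turn the bound into an estimator. All proofs are in the supplementary materials.

### 3.1 Theoretical Bound

**Definition 2.** (Modulus) For $0\le\delta\le1$, let
$$\omega_1(\delta)=\delta,\qquad\omega_2(\delta)=\delta\log(e/\delta),\qquad\omega_d(\delta)=\delta^{2/d}\quad(d\ge3),$$
and let $\omega_d(\delta)=1$ for $\delta>1$. Also let $\beta_d=\min\{1/2,\,4/(2d+1)\}$.

Each $\omega_d$ is concave and nondecreasing, so $\omega_d(a\delta)\le\max(1,a)\,\omega_d(\delta)$.

The first step approximates an absolute-loss matrix from below by matrices of low rank. It uses the nets of Matoušek [20], constructed as in Siegel [24].

**Lemma 2.** Let $F=|S-S'|$ with $S,S'\in\mathcal H_d$, and let $\nu$ be a distribution on items. There are matrices $F_0=0,F_1,F_2,\dots$ such that
$$\operatorname{rank}F_l\le2^{l(2d-1)},\qquad 0\le F-F_l\le C2^{-l}\ \text{ entrywise}.$$
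In every row, the support of $F-F_l$ has measure at most $C2^{-l}$ under both $\nu$ and the uniform distribution.

**Lemma 3.** (Mixing inequality for the absolute loss)

(a) If all entries of $W$ are at least $-\Gamma$, then for all $S,S'\in\mathcal H_d$,
$$-\langle W,|S-S'|\rangle\le C\Gamma\,\omega_d(\|W\|_G/\Gamma).$$
If the entries lie in $[-\Gamma,\Gamma]$, the same bound holds for $D_d(W)$.

(b) If the entries of $W$ lie in $[-1,1]$, then $D_d(W)\le C\|W\|_4^{2\beta_d}$.

Since $W_O\ge-1$, part (a) applies to every observed pattern, however sparse.

**Theorem 1.** (Generalization bound with a computable divergence term) Let $B(O)=C\omega_d(\|W_O\|_G)$. For every $O$, every $R$ and every $\widehat R\in\mathcal H_d$,
$$\mathcal L_{\rm ideal}(\widehat R)\le\widehat{\mathcal L}_{\rm naive}(\widehat R)+B(O)+\lambda,\qquad \lambda=\min_{S\in\mathcal H_d}\big[\mathcal L_{\rm ideal}(S)+\widehat{\mathcal L}_{\rm naive}(S)\big].\tag{1}$$
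Under MCAR, $\mathbb EB(O)\le C\omega_d(k^{-1/2})$, and $\operatorname{Var}B(O)\to0$ as $M\to\infty$ for fixed $d$.

Here $\lambda$ is the empirical version of the joint error in [22]. It vanishes when $R\in\mathcal H_d$.

### 3.2 Algorithm

To estimate the divergence itself, we replace the sparse pattern by a nearby matrix with bounded entries. The supremum then becomes a dense constraint satisfaction problem, which exhaustive sampling solves [1, 3].

Let $\eta=k^{-1/2}$, and let $\Sigma$ be the set of pairs of points from a finite $\eta$-net of the unit ball of $\mathbb R^d$. Labeling each user and item by an element of $\Sigma$ specifies a pair $S,S'\in\mathcal H_d$.

**Algorithm 1** Divergence estimation

**Input:** $O,M,\Gamma,d$. **Output:** an estimate $\widehat\Delta$.

1. Among matrices with entries in $[-1,\Gamma-1]$, find $\widetilde W$ minimizing $\|\widetilde W-W_O\|_G$ to within $\eta$.
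2. Sample $q=\lceil k\log(2|\Sigma|)\rceil$ items independently and uniformly.
3. For each sign in the objective $\pm\langle\widetilde W,|S-S'|\rangle$ and each labeling of the sample, give every user its best label against the sample. Then give every item its best label against all users.
4. Return the largest objective value found.

**Theorem 2.** (Estimation) Algorithm 1 runs in time $K(d,k)\operatorname{poly}(m,n)$ for some function $K$. For every $P\in\mathcal P_\Gamma$,
$$\big(\mathbb E(\widehat\Delta-\Delta_d(P))^2\big)^{1/2}\le C\Gamma\,\omega_d(k^{-1/2}).$$

## 4 Theoretical Evaluation

We now compare these guarantees with lower bounds.

### 4.1 Setup

We take $m=n$. Except in Theorem 5, $k$ is fixed and $n\to\infty$. The competitors are polynomials in the entries of $O$, a standard restricted model of efficient computation [4, 13]. The subscript $0$ refers to MCAR.

A *type matrix* is a fixed matrix $W$ with entries in $[-1,1]$ and zero row and column sums. Assign independent uniform row indices $x_u$ to the users and column indices $y_i$ to the items, and set
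$$P_{ui}=p(1+W_{x_uy_i}).$$
This defines a prior on $\mathcal P_2$, under which $\sum P_{ui}/M\to1$ in probability. We write $\mathbb E_W$ for expectation over both the types and $O$.

**Lemma 4.** (Equal spectra, different divergences) For $d\ge2$ and $\delta>0$ small enough in terms of $d$, there are type matrices $W^0$ and $W^1$ such that:

(a) They have the same nonzero singular values, all at most $\delta$, and $\|W^1\|_4^4\le\delta^{2+1/d}$.

(b) Some $S,S'\in\mathcal H_d$ satisfy $-\langle W^1,|S-S'|\rangle\ge c_d\,\omega_d(\delta)$.

(c) $D_\infty(W^0)\le28\delta$.

In particular, the modulus in Lemma 3(a) is optimal up to a factor depending on $d$. The next lemma says that low-degree polynomials see only the spectrum of such matrices.

**Lemma 5.** Let $W,W'$ be type matrices whose singular values are at most $1/(7\sqrt k)$. There is $\kappa>0$ such that the following hold for large $n$, uniformly over polynomials $f$ of degree at most $\kappa n$.

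(a) $|\mathbb E_Wf-\mathbb E_0f|\le C_W\sqrt{\operatorname{Var}_0f}$. If $\|W\|_4\le1/(7\sqrt k)$, one may take $C_W=0.01$.

(b) If $W$ and $W'$ have the same nonzero singular values, then $|\mathbb E_Wf-\mathbb E_{W'}f|\le o(1)\sqrt{\operatorname{Var}_0f}$.

### 4.2 Results & Discussions

**Theorem 3.** (Lower bounds for estimation and certification) For every $d$ and all sufficiently large $k$, there is $\kappa>0$ such that every sequence of polynomials $f_n$ of degree at most $\kappa n$ satisfies the following.

(a) Its estimation error obeys
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_2}\big(\mathbb E(f_n(O)-\Delta_d(P))^2\big)^{1/2}\ge c_d\,\omega_d(k^{-1/2}).$$

(b) Suppose that Eq. (1) holds for all $O,R,\widehat R$ with $f_n$ in place of $B$, and that $\operatorname{Var}_0f_n\to0$. Then $\liminf_n\mathbb E_0f_n\ge c_d\,\omega_d(k^{-1/2})$.

Part (b) concerns data with no selection bias at all. For $d\ge3$, the true generalization gap on such data is $O(k^{-1/2})$, yet a valid and concentrated low-degree bound must report $\Omega(k^{-1/d})$.

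Testing is easier. Consider the signed four-cycle count
$$T=n^{-4}\sum_{u\ne u',\ i\ne i'}(W_O)_{ui}(W_O)_{ui'}(W_O)_{u'i}(W_O)_{u'i'} .$$

**Theorem 4.** (Testing)

(a) There are absolute constants $C_0,C$ such that, for large $n$, rejecting when $T>C_0k^{-2}$ errs with probability at most $0.01$ at $P_{\rm MCAR}$ and at every $P\in\mathcal P_2$ with $\Delta_d(P)\ge Ck^{-\beta_d}$.

(b) For every $d$ and all sufficiently large $k$, there are $\kappa>0$ and a type matrix $W$ under which $\Delta_d(P)\ge c_dk^{-\beta_d}$ with probability tending to one. For large $n$, every polynomial $f$ of degree at most $\kappa n$ satisfies $|\mathbb E_Wf-\mathbb E_0f|\le0.01\sqrt{\operatorname{Var}_0f}$.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Exhaustive search | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ |
| Efficient testing | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-4/(2d+1)}$ |
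| Efficient estimation or certification | $k^{-1/2}$ | $k^{-1/2}\log k$ | $k^{-1/3}$ | $k^{-1/d}$ |

Table 1: Accuracy with $k$ ratings per user. The last two rows have matching low-degree lower bounds.

The exponents tend to zero as the rank grows. For unrestricted rank, we can drop the restriction to polynomials. We use the decisional *learning parity with noise* (LPN) assumption [6]. Let $A\in\mathbb F_2^{n\times r}$ and $b\in\mathbb F_2^r$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(1/4)$ entries. The assumption is that, whenever $n$ is polynomial in $r$, polynomial-size circuits distinguish $(A,Ab+e)$ from a uniform pair only with negligible advantage.

**Theorem 5.** (Unrestricted rank) Assume LPN, let $p=1/2$, and fix $\alpha>0$. No polynomial-time test has, for all large $n$, error probability at most $1/3$ both at $P_{\rm MCAR}$ and at every $P\in\mathcal P_2$ with $\Delta_\infty(P)\ge k^{-\alpha}$.

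## 5 Related Work

### 5.1 Propensity-Independent Recommendation

The divergence comes from domain adaptation [5, 18] and was brought to missing mechanisms in [22, 23]. Deterministic matrix completion bounds the squared error through the spectral gap or the cut norm of the pattern [8, 9, 12]. By Cauchy–Schwarz, those results also bound the absolute error of an interpolating predictor. They do not give the additive comparison of absolute losses in Eq. (1). To our knowledge, the modulus $\omega_d$ and the efficient rates in Table 1 are new.

### 5.2 Approximation of Zonoids

The kernel $|x\cdot y|$ is central to the approximation of zonoids. Lower bounds there use harmonic analysis [7], and upper bounds use nets that control distance and sign changes together [20, 24]. We use both ideas for a different extremal problem, in which the kernel is paired with a matrix of small cut norm.

### 5.3 Computational Lower Bounds

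Low-degree hardness of detecting block models below the Kesten–Stigum threshold is proved in [4, 13, 15]. Lemma 5(a) is a bipartite version of these results with a non-optimal constant. Deriving hardness of certification from a planted model follows [4]. Tests between two planted models are studied in [21, 25], and low-degree estimation of a whole graphon in [17]. Signed four-cycles are a known test statistic [14], and the use of Grothendieck's inequality on sparse graphs follows [10]. What we add is the extremal pair of Lemma 4 and the matching upper bounds.

## 6 Conclusion

We asked how much feedback is needed to compute the divergence in a propensity-independent bound. Under the absolute loss, the rank does not affect the accuracy of exhaustive search, but it enters the exponent of the efficient rates. Testing and estimation have different exponents.

Our fixed-rank lower bounds are theorems about low-degree polynomials, and they are only evidence about general polynomial-time algorithms. Deriving the exponent $1/d$ from a standard hardness assumption remains open.

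# Supplementary Materials

## A Omitted Proofs

### A.1 Proof of Lemma 1

*Proof.* Obtain $Z$ from $O/p$ by multiplying its entries by independent random signs. By symmetrization and the contraction principle [16, Theorem 4.12], both expectations are at most $C\,\mathbb E\|Z\|_G^2$.

By Grothendieck's inequality, $\|Z\|_G$ is at most twice the maximum of the $2^{m+n}$ variables $\langle Z,fg^\top\rangle$. Given $O$, each is subgaussian with variance proxy $\sum O_{ui}/M^2$. Thus $\mathbb E\|Z\|_G^2\le C(m+n)\Gamma/M\le 2C\Gamma/k$. □

### A.2 Proof of Lemma 2

*Proof.* Write $F_{ui}=\rho_u|x_u\cdot y_i|$ with $x_u,y_i\in\mathbb R^{2d}$, $\|x_u\|=1$, $\|y_i\|\le1$ and $0\le\rho_u\le2$. Choose $z$ orthogonal to none of the $x_u$, and change signs so that $z\cdot x_u>0$ for all $u$. Let $s_u(y)=1$ if $x_u\cdot y\ge0$, and $s_u(y)=-1$ otherwise.

The class $\{s_u\}$ has VC dimension at most $V=2d-1$. Indeed, any $2d$ points satisfy a nontrivial relation $\sum_j\alpha_jy^j=\gamma z$. After negating it if necessary, either $\gamma<0$, or $\gamma=0$ and some $\alpha_j<0$. Taking the inner product with $x_u$ shows that $s_u$ cannot equal $1$ exactly at the points with $\alpha_j\ge0$.

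Let $\zeta$ be the equal mixture of three laws: that of $y_i$ for $i\sim\nu$, that of $y_i$ for uniform $i$, and the standard Gaussian. Define the distance between users as $\zeta(s_u\ne s_{u'})$. By Haussler's theorem [11, Corollary 1], an $\eta$-separated set has at most
$$e(V+1)(2e/\eta)^V\le(32/\eta)^V$$
elements.

For $l<6$ take $F_l=0$. For $l\ge6$ take a maximal $\eta$-separated set with $\eta=2^{6-l}$, let $u_l$ be its nearest element to $u$, and put
$$(F_l)_{ui}=\rho_u\,s_{u_l}(y_i)\,x_u\cdot y_i .$$
Rows with the same $u_l$ span at most $2d\le2^V$ dimensions. Hence $\operatorname{rank}F_l\le2^V2^{(l-1)V}=2^{lV}$.

The entry $(F-F_l)_{ui}$ vanishes unless $s_u(y_i)\ne s_{u_l}(y_i)$, and this event has probability at most $3\eta$ under either item distribution. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, so $\|x_u-x_{u_l}\|\le3\pi\eta$. Where the signs differ,
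$$0\le(F-F_l)_{ui}=2\rho_u|x_u\cdot y_i|\le4|(x_u-x_{u_l})\cdot y_i|\le12\pi\eta.\qquad\square$$

### A.3 Proof of Lemma 3

*Proof.* (a) By scaling, assume $\Gamma=1$, and let $\delta=\|W\|_G>0$. Semidefinite duality gives $a_u,b_i\ge0$ with total sum $\delta$ such that
$$\langle W,fg^\top\rangle\le\sum_ua_uf_u^2+\sum_ib_ig_i^2\qquad\text{for all } f,g.$$
Normalize $a$ and $b$ to distributions $\mu$ and $\nu$. Replacing $(f,g)$ by $(\pm tf,g/t)$ and optimizing over $t$ gives $|\langle W,fg^\top\rangle|\le\delta\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}$. In particular, $W$ vanishes outside the support of $\mu\times\nu$. A singular value decomposition in these weighted spaces yields
$$|\langle W,X\rangle|\le\delta\sqrt{\operatorname{rank}X}\,\|X\|_{L^2(\mu\times\nu)}.\tag{2}$$

Apply Lemma 2 with this $\nu$, and let $X_l=F_l-F_{l-1}$. Then
$$\operatorname{rank}X_l\le2\cdot2^{l(2d-1)},\qquad\|X_l\|_{L^2(\mu\times\nu)}\le C2^{-3l/2}.$$
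Since $F-F_L\ge0$ and $-W\le1$, we have $-\langle W,F-F_L\rangle\le\langle\mathbf 1,F-F_L\rangle\le C4^{-L}$. By Eq. (2),
$$-\langle W,F\rangle\le C4^{-L}+C\delta\sum_{l=1}^L2^{l(d-2)}.$$

If $\delta>1$, take $L=0$. Otherwise take $L=\lfloor\log_2\delta^{-1/d}\rfloor$, so that $4^{-L}\le4\delta^{2/d}$. The sum is at most $1$ for $d=1$, equals $L$ for $d=2$, and is at most $2\delta^{-(d-2)/d}$ for $d\ge3$. This proves the first claim. Applying it to $\pm W$ proves the second.

(b) Let $\delta=\|W\|_4\le1$, and take $\mu,\nu$ uniform. Replace Eq. (2) by Hölder's inequality,
$$|\langle W,X\rangle|\le\delta\|X\|_{4/3}\le\delta(\operatorname{rank}X)^{1/4}\|X\|_2 .$$
The same decomposition gives
$$D_d(W)\le C4^{-L}+C\delta\sum_{l=1}^L2^{l(2d-7)/4}.$$
For $d\le3$, let $L\to\infty$. For $d\ge4$, take $L=\lfloor\log_2\delta^{-4/(2d+1)}\rfloor$, which makes both terms at most $C\delta^{8/(2d+1)}$. □

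### A.4 Proof of Theorem 1

*Proof.* Let $S$ attain $\lambda$. The triangle inequality and Lemma 3(a) give
$$\begin{aligned}\mathcal L_{\rm ideal}(\widehat R)&\le\langle\mathbf 1,|\widehat R-S|\rangle+\mathcal L_{\rm ideal}(S)\\&\le\langle O/p,|\widehat R-S|\rangle+B(O)+\mathcal L_{\rm ideal}(S)\\&\le\widehat{\mathcal L}_{\rm naive}(\widehat R)+B(O)+\lambda.\end{aligned}$$
The bound on the mean follows from Lemma 1 and concavity.

Changing one entry of $O$ changes $\|W_O\|_G$ by at most $1/M$. By the Efron–Stein inequality, its variance under MCAR is at most $mnp/M^2=1/M$. Since $\omega_d$ is bounded and uniformly continuous, $\operatorname{Var}B(O)\to0$. □

### A.5 Proof of Theorem 2

*Proof.* Step 1 is a semidefinite program, and Step 3 has $2|\Sigma|^q$ rounds. This gives the running time.

The matrix $W_P$ is feasible in Step 1. Hence $\|\widetilde W-W_P\|_G\le2\|W_O-W_P\|_G+\eta$, and the entries of $\widetilde W-W_P$ lie in $[-\Gamma,\Gamma]$. By Lemma 3(a),
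$$|D_d(\widetilde W)-\Delta_d(P)|\le C\big(\Gamma+\|\widetilde W-W_P\|_G/\eta\big)\,\omega_d(\eta).$$
By Lemma 1, the root mean square of the right side is at most $C\Gamma\omega_d(\eta)$.

It remains to compare $\widehat\Delta$ with $D_d(\widetilde W)$. Clearly $\widehat\Delta\le D_d(\widetilde W)$. Rounding an optimal pair to the net gives a sign and a labeling of value at least $D_d(\widetilde W)-4\Gamma\eta$. Fix this sign and these item labels.

For $\sigma\in\Sigma$, let $g_u(\sigma)$ be the average of the objective over row $u$ when $u$ has label $\sigma$. Let $\hat g_u(\sigma)$ be the average over the sample. The summands are bounded by $2\Gamma$, so Hoeffding's inequality gives
$$\mathbb E\max_\sigma|\hat g_u(\sigma)-g_u(\sigma)|^2\le C\Gamma^2\log(2|\Sigma|)/q\le C\Gamma^2\eta^2 .$$
In the round that uses the fixed sign and labels, user $u$ loses at most $2\max_\sigma|\hat g_u-g_u|$. Relabeling the items can only increase the value. Thus $D_d(\widetilde W)-\widehat\Delta$ has root mean square at most $C\Gamma\eta\le C\Gamma\omega_d(\eta)$. □

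### A.6 Proof of Lemma 4

*Proof.* **A correlation inequality.** Let $v=X-X'$, where $X,X'$ are bounded, independent and identically distributed. Suppose that $\mathbb Ev^2\le d$ and that $\mathbb Ee^{\mathrm i\tau X}=0$ for some $\tau\ge1$.

The characteristic function $\varphi$ of $v$ is even and nonnegative, and $\varphi(\tau)=0$. It is at least $1-d\xi^2/2\ge1/2$ for $0\le\xi\le d^{-1/2}$. Using $|v|=\frac1\pi\int_{\mathbb R}(1-\cos\xi v)\,\xi^{-2}\,d\xi$ and Fubini's theorem,
$$-\mathbb E\big[|v|\cos\tau v\big]=\frac1\pi\int_{\mathbb R}\frac{\varphi(\xi)}{(\xi-\tau)^2}\,d\xi\ge\frac1{2\pi\sqrt d\,\tau^2}.\tag{3}$$

**A kernel.** Let $x=(a,a',s)$ and $y=(b,b',t)$ be independent and uniform on $[0,1]^{d-1}\times[0,1]^{d-1}\times[0,1]$. Put
$$v(x,y)=(a\cdot b+s)-(a'\cdot b'+t).\tag{4}$$
On any finite sets of points, the matrices $S=(a\cdot b+s)/d$ and $S'=(a'\cdot b'+t)/d$ lie in $\mathcal H_d$. For example, the factors of $S$ are $(a,s)/\sqrt d$ and $(b,1)/\sqrt d$. Define
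$$w(x,y)=\sum_{j=1}^J\gamma_j\cos(2\pi jv),\qquad \gamma_j=\delta j^{d-1},\qquad J=\lfloor\delta^{-1/d}\rfloor .$$

Since $\gamma_j\le1/J$, we have $|w|\le1$. Given either $x$ or $y$, the variable $v$ is uniform modulo one. So $w$ has zero marginals, and $\int w^2dx=\frac12\sum\gamma_j^2\le1/(2J)$ for every $y$.

Decompose the integral operator of $w$ into Fourier modes in $s$ and $t$. It is the direct sum, over $0<|j|\le J$, of the operators with kernels
$$\tfrac12\gamma_{|j|}\,e^{2\pi\mathrm ij(a\cdot b-a'\cdot b')}.$$
By Plancherel's theorem on $\mathbb R^{2d-2}$, the exponential kernel has norm at most $|j|^{-(d-1)}$. Thus $w$ has operator norm at most $\delta$.

Eq. (3) applies with $\tau=2\pi j$ and gives
$$-\mathbb E\big[w\,|v|/d\big]\ge\frac{\delta}{8\pi^3d^{3/2}}\sum_{j=1}^Jj^{d-3}\ge c_d\,\omega_d(\delta).$$

**The matrix $W^1$.** Divide $[0,1]^{2d-1}$ into $N=\lceil\delta^{-2}\rceil^{2d-1}$ equal cubes. Let $W^1$ be the $N\times N$ matrix of averages of $w$ over pairs of cubes. It is a type matrix with $\sigma_1(W^1)\le\delta$, and each column has mean square at most $1/(2J)$. Therefore $\|W^1\|_4^4\le\delta^2/(2J)\le\delta^{2+1/d}$.

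Moving $x$ and $y$ to the centers of their cubes changes $v/d$ by at most $2\delta^2$. Evaluating $S,S'$ at the centers proves (b) for small $\delta$.

**The matrix $W^0$.** Let $\Theta$ be a Haar-distributed $N\times N$ orthogonal matrix. A uniform unit vector $\theta$ satisfies $\Pr(|\theta\cdot z|>1)\le2e^{-N/(2\|z\|^2)}$. So some entry of $\Theta W^1$ lies outside $[-1,1]$ with probability at most $2N^2e^{-J}$. This is less than $1/2$ for small $\delta$.

To bound the divergence, we compare $\Theta$ with a standard Gaussian matrix $Z$, as in [19]. For $A\in\mathcal H_\infty-\mathcal H_\infty$, the increments of the Gaussian process $\langle ZW^1,|A|\rangle$ are dominated by those of $N\delta\langle Z,A\rangle$. This holds because the unnormalized operator norm of $W^1$ is at most $N\delta$ and the absolute value is a contraction. The Sudakov–Fernique inequality and $\mathbb E\sigma_1(Z)\le2/\sqrt N$ give
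$$\mathbb ED_\infty(ZW^1)\le4N\delta\,\mathbb E\|Z\|_G\le8\delta\sqrt N .$$

Write $Z=\Theta Y$, where $Y=(Z^\top Z)^{1/2}$ is independent of $\Theta$ and $\mathbb EY=\rho I$ for a scalar $\rho$. We have $\mathbb E\operatorname{tr}Y^2=N^2$ and $\mathbb E\operatorname{tr}Y^4\le3N^3$, so Hölder's inequality gives $\rho\ge\sqrt{N/3}$. By Jensen's inequality,
$$\mathbb ED_\infty(\Theta W^1)\le\rho^{-1}\,\mathbb ED_\infty(ZW^1)<14\delta .$$

Hence, for some $\Theta$, the entries of $\Theta W^1$ lie in $[-1,1]$ and $D_\infty(\Theta W^1)\le28\delta$. Let $W^0$ be the $2N\times N$ matrix obtained by stacking $\Theta W^1$ and $-\Theta W^1$. It has zero row and column sums and the same normalized singular values as $W^1$, and it satisfies (c). □

### A.7 Proof of Lemma 5

*Proof.* For a set $H$ of user–item pairs, viewed as a graph, let
$$\chi_H=\prod_{(u,i)\in H}\frac{O_{ui}-p}{\sqrt{p(1-p)}},\qquad t_W(H)=\mathbb E\prod_{(u,i)\in H}W_{x_uy_i}.$$
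The $\chi_H$ form an orthonormal basis under MCAR. Moreover, $\mathbb E_W\chi_H=\theta^{|H|/2}t_W(H)$, where $\theta=p/(1-p)\le2k/n$ for large $n$.

We first show that, for some constants $K_W$ and $\kappa>0$,
$$\sum_{|H|=h}\theta^ht_W(H)^2\le K_W2^{-h}\qquad(1\le h\le\kappa n).\tag{5}$$
Take an independent copy $(x',y')$ of the types, and let $Z=\sum_{u,i}W_{x_uy_i}W_{x'_uy'_i}$. Expanding $\mathbb EZ^h$ gives a sum of squares in which each $t_W(H)^2$ with $|H|=h$ occurs $h!$ times. So the left side of Eq. (5) is at most $\theta^h\mathbb EZ^h/h!$.

Write $W_{xy}=\sum_{l\le r}\sigma_l\phi_l(x)\psi_l(y)$, where $r$ is the rank. The singular functions are orthonormal under the uniform distribution and have mean zero. Put
$$\xi=\sum_u\phi(x_u)\otimes\phi(x'_u),\qquad\xi'=\sum_i\psi(y_i)\otimes\psi(y'_i).$$
These vectors are independent, and $|Z|\le\sigma_1^2\|\xi\|\|\xi'\|$. Each is a sum of $n$ independent centered vectors with identity covariance and norm at most some $b=b(W)$.

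For a unit vector $z$ and $|a|\le1/b$, we have $\mathbb Ee^{a\,z\cdot\xi}\le e^{a^2n}$. Set $\kappa=b^{-2}$ and $a=\sqrt{h/n}$. The inequality $|s|^h\le(h/(ea))^he^{a|s|}$ gives $\mathbb E|z\cdot\xi|^h\le2(hn)^{h/2}$. A $1/2$-net of the unit sphere then gives
$$\mathbb E\|\xi\|^h\le2\cdot5^{r^2}(4hn)^{h/2},$$
and likewise for $\xi'$. Since $h!\ge(h/e)^h$,
$$\theta^h\mathbb EZ^h/h!\le4\cdot25^{r^2}(8ek\sigma_1^2)^h\le4\cdot25^{r^2}2^{-h}.$$
This proves Eq. (5).

Next, $t_W(H)=0$ if $H$ has a vertex of degree one. Any other $H$ with $h$ edges is either a vertex-disjoint union of cycles or has fewer than $h$ vertices. For fixed $h$, graphs of the latter kind contribute $O(1/n)$ to Eq. (5). By dominated convergence,
$$\sum_{\substack{1\le|H|\le\kappa n\\H\text{ not a disjoint union of cycles}}}\theta^{|H|}t_W(H)^2\longrightarrow0.\tag{6}$$

Finally, $t_W$ is multiplicative over components, and it equals $\sum_l\sigma_l^{2j}$ on a cycle of length $2j$. Expand $f$ in the basis $\chi_H$ and apply the Cauchy–Schwarz inequality. Eq. (5) gives the first claim of (a). In (b), the unions of cycles cancel, and Eq. (6) for $W$ and $W'$ bounds the rest.

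If $\|W\|_4\le1/(7\sqrt k)$, the nonempty unions of cycles contribute at most
$$\exp\Big(\sum_{j\ge2}(n\theta)^{2j}\|W\|_4^{4j}\Big)-1\le\exp\Big(\sum_{j\ge2}(2/49)^{2j}\Big)-1<10^{-5}.$$
Together with Eq. (6), this gives the second claim of (a). □

### A.8 Proof of Theorem 3

*Proof.* Under the prior defined by a type matrix $W$,
$$\Delta_d(P)\to D_d(W)\quad\text{in probability and in mean}.\tag{7}$$
To see this, fix the sign of the objective. Given the item factors, the objective separates over users, so users of the same type may be given the same factors. The same then holds for items. Thus $\Delta_d(P)$ is $D_d(W)$ computed with the empirical type frequencies as weights, and these converge to uniform.

Let $\delta=1/(7\sqrt k)$, so that $\omega_d(\delta)\ge\omega_d(k^{-1/2})/7$. For $d\ge2$, take $W^0,W^1$ from Lemma 4. For $d=1$, take $W^0=0$ and
$$W^1=\delta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad S=W^1/\delta,\qquad S'=\mathbf 1.\tag{8}$$
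In this case $\|W^1\|_4=\delta=-\langle W^1,|S-S'|\rangle$.

(a) Let $\varepsilon_n$ be the worst-case root mean square error. We may restrict attention to those $n$ with $\varepsilon_n\le1$. Since $P_{\rm MCAR}\in\mathcal P_2$, we have $\operatorname{Var}_0f_n\le\varepsilon_n^2$. Lemma 5, part (b) for $d\ge2$ and part (a) for $d=1$, gives
$$|\mathbb E_{W^1}f_n-\mathbb E_{W^0}f_n|\le0.01\,\varepsilon_n$$
for large $n$. By Eq. (7), $|\mathbb E_{W^j}f_n-D_d(W^j)|\le\varepsilon_n+o(1)$ for $j=0,1$. Therefore
$$2.01\,\varepsilon_n\ge D_d(W^1)-D_d(W^0)-o(1).$$
For $d=1$, the difference is at least $\delta$. For $d\ge2$, it is at least $c_d\omega_d(\delta)-28\delta$, which exceeds $c_d\omega_d(\delta)/2$ for large $k$.

(b) Give each user and item the factors of its type in $S$ and $S'$, and use the resulting matrices as $\widehat R$ and $R$. Then $\lambda=0$, so validity implies $f_n(O)\ge-\langle W_O,|\widehat R-R|\rangle$. Taking expectations,
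$$\mathbb E_{W^1}f_n\ge-\langle W^1,|S-S'|\rangle\ge c_d\,\omega_d(\delta).$$
By Lemma 5(a), $\mathbb E_{W^1}f_n-\mathbb E_0f_n\to0$. □

### A.9 Proof of Theorem 4

*Proof.* (a) Write $W_O=W_P+E$. The entries of $W_P$ lie in $[-1,1]$, and those of $E$ are independent and centered with variance at most $2n/k$. Hence $\mathbb ET=\|W_P\|_4^4+O(1/n)$.

Expand $T-\mathbb ET$ into the orthogonal monomials $\prod_{(u,i)\in H}E_{ui}$, where $H$ is a nonempty subgraph of a four-cycle. There are at most $Cn^v$ such graphs with $v$ vertices and $h$ edges, and each has coefficient at most $Cn^{-v}$ in absolute value. They contribute at most $Cn^{h-v}k^{-h}$ to the variance. Only the full cycle has $h=v$, and all the others have $h<v$. Thus, uniformly over $\mathcal P_2$,
$$\operatorname{Var}T\le Ck^{-4}+O(1/n).$$

By Chebyshev's inequality, for a large absolute $C_0$ the test has the stated error at MCAR and whenever $\|W_P\|_4^4\ge2C_0k^{-2}$. By Lemma 3(b), the latter condition follows from $\Delta_d(P)\ge Ck^{-\beta_d}$.

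(b) For $d\le3$, use the matrix in Eq. (8). For $d\ge4$, use $W^1$ from Lemma 4 with $\delta^{2+1/d}=(7\sqrt k)^{-4}$, so that $\delta^{2/d}=(7\sqrt k)^{-8/(2d+1)}$. In both cases $\|W\|_4\le1/(7\sqrt k)$ and $D_d(W)\ge c_dk^{-\beta_d}$. Eq. (7) and Lemma 5(a) complete the proof. □

### A.10 Proof of Theorem 5

*Proof.* We may assume $\alpha\le1/2$. Let $d=\lfloor n^{\alpha/2}\rfloor$. Give the users and items independent uniform types in $\{0,1\}^{2d-1}$, define $v_{ui}$ by Eq. (4), and set
$$P_{ui}=\tfrac12-\tfrac14\cos(\pi v_{ui}).$$

Then $O_{ui}$ is the parity of $v_{ui}$, flipped with probability $1/4$. Let $A$ have rows $(a_u,a'_u)$. Over $\mathbb F_2$, column $i$ of $O$ is
$$A(b_i,b'_i)+e_i+s+t_i(1,\dots,1)^\top,$$
where $s=(s_u)$ and the $e_i$ are independent noise vectors. Since $n$ is polynomial in $r=2d-2$, LPN allows us to replace the vectors $A(b_i,b'_i)+e_i$ by uniform vectors, one column at a time. So $O$ is computationally indistinguishable from an MCAR pattern.

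On the other hand, $W_P=-\frac12\cos(\pi v)$ and $\Delta_\infty(P)\ge\langle W_P,|v|/d\rangle$. By Eq. (3) with $\tau=\pi$, the right side has mean at least
$$\frac{1}{4\pi^3d^{3/2}}\ge\frac{n^{-3\alpha/4}}{4\pi^3}.$$
Its variance is at most $2/n$, because its terms are bounded by one and two terms are independent unless they share a row or a column. Since $k=n/2$, Chebyshev's inequality gives $\Delta_\infty(P)\ge k^{-\alpha}$ with probability tending to one.

A test as in the statement would therefore distinguish the two laws with advantage $1/3-o(1)$, contradicting LPN. □
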